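# Altruistic Herding: A Folk Theorem and a First Welfare Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-state informational herding model, let each individual maximize the discounted welfare of himself and his successors. The social optimum is known to be one equilibrium of this game. We characterize all equilibrium outcomes as the discount factor $\delta$ tends to one, for any finite menu with a different uniquely best action in each state, and for bounded or unbounded private beliefs.

(*i*) The limit outcomes are exactly the *envy-free* ones, in which neither state would be better served by the other's action frequencies. No off-path beliefs are needed. So patient altruists can do almost as badly as if all took the ex ante worst action. Given a safe action that is uniquely optimal at some belief, they can herd on it forever despite unbounded beliefs.

(*ii*) Efficiency returns in *natural* equilibria, where actions keep their plain meaning. With unbounded beliefs, all of these end in a correct herd and approach the first best. With bounded beliefs, all that are also renegotiation-proof attain the planner's order of loss, $(1-\delta)\log(1/(1-\delta))$.

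## 1 INTRODUCTION

Informational herding is the leading example of a learning externality. People choose in sequence from a common menu, each seeing a private signal and all earlier choices. Nobody is paid for what his choice teaches others, and society may settle on a wrong action (Banerjee 1992; Bikhchandani, Hirshleifer, and Welch 1992). Smith and Sørensen (2000) (SS) showed that this can happen with bounded private beliefs, but not with unbounded ones.

What if people cared about their successors? Smith and Sørensen (2005), later developed as Smith, Sørensen, and Tian (2021), let everyone maximize the discounted welfare of posterity. They proved a Second Welfare Theorem: the planner's optimum is an equilibrium of this game, called a *team equilibrium* after Radner (1962). They then studied this best equilibrium.

They also noted that a First Welfare Theorem fails, since a selfish cascade survives if deviations are deemed uninformative. But that example rests on off-path beliefs, and involves nothing worse than selfish behaviour. It leaves open what altruism itself implies. We answer this for patient individuals in their two-state, finite-action model, with bounded or unbounded private beliefs.

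**Altruism Alone.** An *outcome* gives the discounted frequency of each action in each state. Call it *envy-free* if, in each state, its own frequencies pay at least as much as those of the other state. Every team equilibrium outcome is envy-free. Our main result is that nothing else is implied as $\delta\to1$. Every envy-free outcome is approached by equilibria in which all histories have positive probability, so that no refinement of off-path beliefs can remove them.

Equilibrium welfare therefore spans the whole range from the first best down to the payoff of the ex ante *worst* action. Selfish individuals always secure at least the payoff of the ex ante *best* action. Nor does the learning theorem of SS survive. Suppose the menu has a safe action, uniquely optimal at some belief but in neither state. Then with unbounded beliefs, patient altruists may all take it forever, with probability arbitrarily near one.

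This is surprising, because interests do not conflict and moves are sequential. Without private signals, the worst equilibrium payoff $m$ obeys $m\ge(1-\delta)\bar u+\delta m$, where $\bar u$ is the best myopic payoff. So $m=\bar u$, as in the anti-folk theorem of Lagunoff and Matsui (1997). A good deed can be offset by having successors behave a little worse, but the offsets pile up until nothing is left to take away.

Private information, however weak, lets society unwind these offsets. Actions move beliefs, and so a convention can first steer the public belief. It can then offer someone a bet: a change in future play that is good in one state and bad in the other. Bets taken at suitable beliefs can move continuation play in any direction. Society thereby acquires the power to commit to any long-run mix of actions, including a foolish one.

**Natural Conventions.** Our second result identifies what altruism must be paired with. Call an equilibrium *natural* if anyone sure of the state would strictly prefer the action that is right in that state, and an unexpected choice of such an action is attributed to the strongest signal in its favour.

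With unbounded beliefs, every natural equilibrium ends in a correct herd, and its welfare tends to the first best as $\delta\to1$. With bounded beliefs, we also ask for renegotiation-proofness: society would never rather adopt the continuation play of some other history. The welfare loss is then within a constant factor of the planner's for $\delta$ near one, whereas the selfish loss does not vanish at all. Equilibria with both properties exist for every $\delta$.

Section 2 sets up the model. Section 3 proves the folk theorem, and section 4 the First Welfare Theorem. The conclusion discusses related work, and the longer proofs are in the appendix.

## 2 THE ALTRUISTIC HERDING MODEL

### 2.1 Signals and Payoffs

**Information.** There are two states, $L$ and $H$. We state beliefs as odds of $H$, with prior $R_0\in(0,\infty)$. Individuals $n=1,2,\ldots$ have conditionally i.i.d. private signals, none of which reveals the state. Identify a signal with its likelihood ratio $\lambda\in(0,\infty)$, so that its distributions obey $d\mu_H=\lambda\,d\mu_L$. Assume that $\mu_H\ne\mu_L$. Atoms are allowed.

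Let $\lambda_-<1<\lambda_+$ be the infimum and supremum of the support. Private beliefs are *bounded* if $0<\lambda_-$ and $\lambda_+<\infty$, and *unbounded* if $\lambda_-=0$ and $\lambda_+=\infty$. We assume throughout that one of these cases holds.

A *test* answers yes with a probability that depends on $\lambda$. Write $p_L,p_H$ for its chances of yes in the two states. An *upper test* with threshold $\theta$ says yes if $\lambda>\theta$ and no if $\lambda<\theta$. A *lower test* does the reverse. We use three facts and their mirror images.

- **T1.** There are upper tests with any $p_H\in(0,1)$. As $p_H\to0$, both $\theta$ and $p_H/p_L$ tend to $\lambda_+$.
- **T2.** For some $\kappa>0$, every upper test has $p_H-p_L\ge\kappa\min(p_H,1-p_H)$.
- **T3.** For each $\Lambda\in(\lambda_-,\lambda_+)$, there are tests with $p_H/p_L=\Lambda$ and arbitrarily small $p_L,p_H>0$.

T1 is immediate. T2 holds because upper tests maximize $p_H-p_L$ given $p_H$, and this maximum is concave and positive on $(0,1)$. For T3, mix a tail test with a constant one, and scale down.

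**Payoffs.** Action $a\in\{1,\ldots,A\}$ has payoff vector $u(a)=(u_L(a),u_H(a))$. Action 1 is uniquely best in state $L$, and action $A\neq1$ is uniquely best in state $H$. Dominated actions are allowed.

Let $\mathbf 1_a\in\mathbb R^A$ be the unit vector of action $a$, and extend $u$ linearly to $\mathbb R^A$. Let $\Delta\subset\mathbb R^A$ be the simplex, and $Z$ the space of vectors summing to zero. For $v\in\mathbb R^2$, put $\langle v,\rho\rangle=v_L+\rho v_H$. This is proportional to the expectation of $v$ at odds $\rho$.

### 2.2 Team Equilibrium

Individual $n$ sees his signal and the history $h$ of earlier actions. He maximizes the expectation of $(1-\delta)\sum_{k\ge0}\delta^ku_\omega(a_{n+k})$, where $\omega$ is the state and $\delta\in(0,1)$.

A strategy profile assigns to each history a *rule*, mapping signals into mixed actions. Let $\psi_\omega(a|h)$ be the resulting chance of $a$ in state $\omega$. The state-contingent continuation value $V(h)\in\mathbb R^2$ is the unique bounded solution of

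$$V_\omega(h)=\sum_a\psi_\omega(a|h)\,w_\omega(a|h),\qquad w(a|h)=(1-\delta)u(a)+\delta V(ha).\tag{1}$$

The vector $w(a|h)$ is the action index of Smith and Sørensen (2005).

Public odds $R(h)\in(0,\infty)$ start at $R_0$. The ratio $R(ha)/R(h)$ equals $\psi_H(a|h)/\psi_L(a|h)$ if $a$ is used at $h$, and otherwise lies in $[\lambda_-,\lambda_+]$. In a *team equilibrium*, at every history, almost every type $\lambda$ chooses actions that maximize $\langle w(a|h),R(h)\lambda\rangle$. The equilibrium has *full support* if every action is used at every history.

Adding the optimality conditions of two types gives a *sorting property*: higher types choose actions with weakly higher $w_H$, and hence weakly lower $w_L$.

*Welfare* is the prior expectation of $V(\emptyset)$. The *loss* is its shortfall from the first best, the prior expectation of $u^*=(u_L(1),u_H(A))$.

## 3 THE FOLK THEOREM

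### 3.1 Envy-Free Outcomes

The *realized frequency* of actions is $(1-\delta)\sum_n\delta^{n-1}\mathbf 1_{a_n}\in\Delta$. The *outcome* is the pair $(\alpha^L,\alpha^H)$ of its expectations in the two states. A pair in $\Delta^2$ is *envy-free* if

$$u_L(\alpha^L)\ge u_L(\alpha^H)\qquad\text{and}\qquad u_H(\alpha^H)\ge u_H(\alpha^L).$$

**Proposition 1 (Folk Theorem)** *Let private beliefs be bounded or unbounded.*

(*a*) *For every $\delta$, every team equilibrium outcome is envy-free.*

(*b*) *For every $\varepsilon>0$, there is $\delta_0<1$ such that if $\delta>\delta_0$, every envy-free pair lies within $\varepsilon$ of the outcome of a full-support team equilibrium.*

*Proof of (a):* By sorting, the index $w_H$ of the chosen action is nondecreasing in $\lambda$. Its covariance with $\lambda$ in state $L$ is thus nonnegative. Since $d\mu_H=\lambda\,d\mu_L$,

$$V_H(h)\ge\sum_a\psi_L(a|h)\,[(1-\delta)u_H(a)+\delta V_H(ha)].$$

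Iterating gives $u_H(\alpha^H)=V_H(\emptyset)\ge u_H(\alpha^L)$. The other inequality is symmetric. □

This proof only uses histories of positive probability. So Proposition 1 also holds for Bayes-Nash equilibria, the concept in Smith and Sørensen (2005).

**Corollary 1 (Welfare Range)** *As $\delta\to1$, the set of team equilibrium welfare levels converges in the Hausdorff metric to the interval from $\min_aE[u_\omega(a)]$ to the first best.*

*Proof:* The envy-free set is compact and convex, and welfare is linear on it. An envy-free pair has welfare at least $E[u_\omega(\alpha^L)]\ge\min_aE[u_\omega(a)]$. The pairs $(\mathbf 1_a,\mathbf 1_a)$ and $(\mathbf 1_1,\mathbf 1_A)$ attain the endpoints. □

### 3.2 Commitment

We build equilibria from finite games in which actions are mere messages.

A *talk game from $R$* is a finite tree of action histories, starting at public odds $R$. Each inner node has a rule that uses every action, and each leaf has a *prize* in $\mathbb R^2$. Every rule must be optimal when all movers care only about the prize in the true state. The game's *value* is the vector of expected prizes in the two states.

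We may multiply all prizes by a positive number, or add a fixed vector to all of them. We may also replace a leaf by a talk game that starts from its odds and whose value is its prize. Each operation yields another talk game. A mover who runs a test takes one designated action for no, and randomizes uniformly over the others for yes.

Write $e=(0,1)$. Fix a compact set $\Gamma$ in the relative interior of $\Delta$, a number $\eta\in(0,1/2]$, and a finite set $\mathcal R$ of odds.

**Lemma 1 (Rounds)** *There are an open interval $I\supset\mathcal R$, constants $N$ and $B$, and a function $\bar s:I\to(0,1]$ with the following property. Take any $\gamma\in\Gamma$, unit vector $\nu\in Z$, odds $R\in I$, number $s\in(0,\bar s(R)]$, and $\varepsilon>0$. Then some talk game from $R$ has value $se$ and obeys:*

(*i*) *Each leaf has actions $a_1,\ldots,a_m$ with $1\le m\le N$, odds $R'\in I$, and prize $u(b)+s'e$, where $b\in Z$ and $0<s'\le\bar s(R')/2$.*

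(*ii*) *At each leaf, $g=b+\sum_{k=1}^m(\gamma-\mathbf 1_{a_k})$ satisfies $|g|\le B$ and $\nu\cdot g\le-1$.*

(*iii*) *In each state, $|b|\le\eta$ with probability at least $1-\varepsilon$.*

*With unbounded beliefs, $I=(0,\infty)$. If the vectors $u(a)$ are not collinear, $\bar s$ is constant.*

The proof is in §A.1–A.2. Here is the idea. Think of $\gamma$ as a target frequency, and $b$ as a *bonus*, a change in the frequency promised for the future. One action is prescribed, chosen to correct a past imbalance. If people take it, the imbalance falls. If they deviate, their deviations are read as signals that steer the public belief to a chosen level. There, one more deviation triggers a large bonus, which again corrects the imbalance.

The small surplus $se$ matters only for collinear payoffs, as with two actions. Any useful information then lifts the value off the line of payoff vectors.

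**Lemma 2 (Commitment)** *There is $\delta_0<1$ such that for all $\delta>\delta_0$, $\gamma\in\Gamma$, $R\in I$, and $s\in(0,\bar s(R)]$, some full-support team equilibrium with prior $R$ has value $u(\gamma)+(1-\delta)se$. In each state, its realized frequency is within $\eta$ of $\gamma$ with probability at least $1-\eta$.*

*Proof:* We chain rounds together. The bookkeeping follows Abreu, Pearce, and Stacchetti (1990) and Fudenberg and Maskin (1991), and the steering follows Blackwell (1956).

Each round begins with odds $R$, a surplus $s\le\bar s(R)$, and a *debt* $x\in Z$. It promises the value $u(\gamma)+(1-\delta)(u(x)+se)$. Initially $x=0$. In round $r=1,2,\ldots$, play the game of Lemma 1 with $\varepsilon=\eta2^{-r}$ and $\nu=x/|x|$ (any $\nu$ if $x=0$). At a leaf, start the next round with surplus $\delta^{-m}s'$ and debt

$$x'=\delta^{-m}\Big[x+b+\sum_{k=1}^m\delta^{k-1}(\gamma-\mathbf 1_{a_k})\Big].\tag{2}$$

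The new surplus is at most $\bar s(R')$ once $\delta^N\ge1/2$.

*Debt stays bounded.* Let $X=B^2+2$. If $|x|\le X$, then (*ii*) gives

$$|x+g|^2\le|x|^2-2|x|+B^2\le X^2-1.$$

As $\delta\to1$, the debt $x'$ tends to $x+g$, uniformly over leaves and over $|x|\le X$. So for $\delta$ near one, $|x|\le X$ on every path.

*Promises are kept.* By (2),

$$(1-\delta)\sum_{k=1}^m\delta^{k-1}\mathbf 1_{a_k}+\delta^m[\gamma+(1-\delta)x']=\gamma+(1-\delta)(x+b).\tag{3}$$

So a round's flow payoffs and the discounted next promise sum to $u(\gamma)+(1-\delta)u(x)$, plus $1-\delta$ times the prize. The expected prize is $se$, so the expected sum equals the current promise. Conditional expectations of this sum, net of past flows and undiscounted, define a bounded solution of (1). They are therefore the true continuation values. Differences of action indices are positive multiples of differences in expected prizes, and so every rule is optimal.

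Finally, sum (3) over rounds. The realized frequency is $\gamma+(1-\delta)\sum_r\delta^{n_r}b_r$, where $n_r$ actions precede round $r$. With probability at least $1-\eta$, every $|b_r|\le\eta$. □

### 3.3 Proof of Proposition 1-(*b*)

The envy-free set is convex. It contains a pair near $(\mathbf 1_1,\mathbf 1_A)$ with interior components and both inequalities strict. Such pairs are therefore dense in it. By compactness, it suffices to approximate one such pair $(\gamma^L,\gamma^H)$.

Let $T$ individuals each run a test, which may depend on earlier answers. Let the answers determine whether the prize is $u(\gamma^L)$ or $u(\gamma^H)$. Choose the tests and the decision to maximize the prior expected prize. A maximum exists, since the set of pairs $(p_L,p_H)$ is compact. By the strict inequalities, this choice minimizes a positively weighted sum of the two error probabilities. By the law of large numbers, both are below $\eta$ for $T$ large.

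Working down from the root, replace any test with a sure answer by a fair coin, and copy the old continuation after both answers. The protocol remains optimal, and now reaches every node. So each test is a best reply, and we have a talk game. It does not depend on $\delta$. Let $\mathcal R$ be its set of terminal odds.

At a leaf with actions $a_1,\ldots,a_T$ and prize $u(\gamma^\omega)$, continue with the equilibrium of Lemma 2 for

$$\gamma=\delta^{-T}\Big[\gamma^\omega-(1-\delta)\sum_{k=1}^T\delta^{k-1}\mathbf 1_{a_k}\Big].$$

For $\delta$ near one, these vectors lie in a fixed compact interior set $\Gamma$. Use the same $s=\min_{\mathcal R}\bar s$ at all leaves. The total payoff from date 1 is then the prize plus a constant vector. So we have a full-support team equilibrium. In state $\omega$, its realized frequency is within $\eta$ of $\gamma^\omega$ with probability at least $1-2\eta$. Take $\eta$ small. □

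### 3.4 Wrong Herds with Unbounded Beliefs

Call an action $a^\circ\notin\{1,A\}$ *safe* if it is the unique myopic optimum at some belief. It is wrong in both states. With unbounded beliefs, selfish individuals abandon it almost surely (SS).

**Proposition 2 (Wrong Herds)** *Assume unbounded beliefs and a safe action $a^\circ$. For $\delta$ near one and any $\varepsilon>0$, there is a full-support team equilibrium with this property. In each state, with probability at least $1-\varepsilon$, everyone takes $a^\circ$, and the public odds stay in $[(1-\varepsilon)R_0,R_0]$ forever.*

*Proof:* The point $u(a^\circ)$ lies strictly beyond the segment from $u(1)$ to $u(A)$, and $u_H(1)<u_H(a^\circ)<u_H(A)$. So for some $c>0$, the point $v^\circ=u(a^\circ)-(c,0)$ is interior to $u(\Delta)$. Then $v^\circ$ is the image of an interior frequency, and $u$ maps $Z$ onto $\mathbb R^2$. By Lemma 2, there is a neighbourhood of $v^\circ$ whose points are all full-support equilibrium values, for every prior and all $\delta$ near one.

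After $k$ choices of $a^\circ$ and no others, let the mover run an upper test $(p^k_L,p^k_H)$ with threshold $\theta_k$. He takes $a^\circ$ for no. Choose these tests with $\sum_kp_H^k\le\varepsilon$. The odds $R_k$ along this path lie in $[(1-\varepsilon)R_0,R_0]$. Define

$$\xi^k=c\Big(-1,\frac1{R_k\theta_k}\Big),\qquad V^k_\omega=u_\omega(a^\circ)+\sum_{j\ge k}\delta^{j-k}p^j_\omega\xi^j_\omega.$$

If he takes $a\ne a^\circ$, continue with an equilibrium of value

$$V^{k+1}+\delta^{-1}[\xi^k+(1-\delta)(u(a^\circ)-u(a))].$$

This is near $v^\circ$ for all $k$ when $\delta$ is near one and $\varepsilon$ is small, by T1. Shrinking $\varepsilon$ is harmless. The index of $a$ then exceeds that of $a^\circ$ by $\xi^k$, and so the vectors $V^k$ solve (1). Since $\langle\xi^k,R_k\lambda\rangle=c(\lambda/\theta_k-1)$, each test is optimal. □

## 4 THE FIRST WELFARE THEOREM

### 4.1 Natural Equilibria

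In the equilibria above, even someone sure of the state may shun the right action, for fear of how it will be read. We now exclude this. A team equilibrium is *natural* if, at every history:

**N-1** *Action $A$ uniquely maximizes $w_H(\cdot|h)$, and action 1 uniquely maximizes $w_L(\cdot|h)$.*

**N-2** *If $A$ is unused, then $R(hA)=\lambda_+R(h)$. If 1 is unused, then $R(h1)=\lambda_-R(h)$.*

By N-1, action $A$ is chosen by an upper test, and action 1 by a lower test. With unbounded beliefs both are always used, and N-2 is vacuous.

In the spirit of Farrell and Maskin (1989), call an equilibrium *renegotiation-proof* if

$$\langle V(h),R(h)\rangle\ge\langle V(h'),R(h)\rangle\quad\text{for all histories }h,h'.$$

This only compares continuations of the same equilibrium. It makes no reference to the planner.

**Proposition 3 (First Welfare Theorem)**

(*a*) *For every $\delta$, a natural renegotiation-proof team equilibrium exists.*

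(*b*) *Assume unbounded beliefs. In every natural equilibrium, almost surely, public beliefs converge to the truth and all but finitely many individuals take the right action. The supremum of the loss over natural equilibria vanishes as $\delta\to1$.*

(*c*) *Assume bounded beliefs. There are constants $k_1,k_2>0$ such that, for $\delta$ near one, every natural renegotiation-proof equilibrium loses at most $k_2(1-\delta)\log\frac1{1-\delta}$, while every strategy profile loses at least $k_1(1-\delta)\log\frac1{1-\delta}$.*

Part (*a*) is not implied by the Second Welfare Theorem, since the planner sometimes reverses the order of actions (Smith and Sørensen 2005, §3.3). It is proved in §A.3.

We now work with losses. Put

$$c(a)=u^*-u(a),\qquad C(h)=u^*-V(h),\qquad z(a|h)=u^*-w(a|h).$$

All their coordinates lie in $[0,\bar c]$, where $\bar c=\max_{a,\omega}c_\omega(a)$. Each statement below has a mirror image, found by swapping the two states and the actions 1 and $A$.

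**Lemma 3** *In a natural equilibrium:*

(*a*) *$\langle C(h),\rho\rangle\le\bar c$ for $\rho\le R(h)$, and $\langle z(A|h),\rho\rangle\le\bar c$ for $\rho\le R(hA)$.*

(*b*) *Along the path from any history on which everyone takes $A$, we have $C_H\to0$.*

*Proof:* Every type could take $A$, so $\langle C(h)-z(A|h),R(h)\rangle\le0$. By N-1, $C_H(h)\ge z_H(A|h)$. Hence for $\rho\le R(h)$,

$$\langle C(h),\rho\rangle\le\langle z(A|h),\rho\rangle=(1-\delta)c_L(A)+\delta\langle C(hA),\rho\rangle.$$

Since $R(hA)\ge R(h)$, we may iterate. This proves both claims in (*a*).

For (*b*), the odds are nondecreasing along the path. If they diverge, use $C_H\le\bar c/R$. Otherwise $R(hA)/R(h)\to1$, and so $\psi_H(A|h)\to1$ by T2 and N-2. Then $C_H(h)\le\bar c(1-\psi_H(A|h))+\delta C_H(hA)$ gives $\limsup C_H\le\delta\limsup C_H$. □

### 4.2 Unbounded Beliefs: Proof of Proposition 3-(*b*)

Let $\tau(h)$ be the total variation distance between $\psi_L(\cdot|h)$ and $\psi_H(\cdot|h)$.

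**Step 1 (Silence Is Harmless)** *For all $\varepsilon,r>0$, there is $\tau_0>0$, independent of $\delta$ and the equilibrium, such that if $R(h)\ge r$ and $\tau(h)\le\tau_0$, then $\psi_H(A|h)\ge1-\varepsilon$ or $C_H(h)\le\varepsilon$.*

*Proof:* Let $M=2\bar c/(r\varepsilon)$. By T2, we can choose $\tau_0$ so that any upper test with $p_H-p_L\le\tau_0$ that says yes for all $\lambda>M$ has $1-p_H\le\min(\varepsilon,\varepsilon/(2\bar c))$.

Let $\theta$ be the threshold for $A$. If $\theta\le M$, the first alternative holds. Suppose instead that $\theta>M$, and write $R=R(h)$. Since $R\theta\le R(hA)$, Lemma 3 shows that the choice $a$ of a type $\lambda\in(M,\theta]$ obeys

$$R\lambda\,z_H(a|h)\le\langle z(a|h),R\lambda\rangle\le\langle z(A|h),R\lambda\rangle\le\bar c.$$

So $z_H(a|h)\le\varepsilon/2$. Likewise $z_H(A|h)\le\bar c/(R\theta)\le\varepsilon/2$. By sorting, the choice of an action with $z_H\le\varepsilon/2$ is an upper test, and it says yes for all $\lambda>M$. Hence $C_H(h)\le\varepsilon/2+\bar c\cdot\varepsilon/(2\bar c)=\varepsilon$. □

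**Step 2 (Vanishing Loss).** Condition on state $H$, and let $R_n,\tau_n$ be the realized values after $n$ actions. Then $1/R_n$ is a nonnegative martingale, so the odds ever fall below $r$ with chance at most $r/R_0$. Also, $\sum_a\sqrt{\psi_L\psi_H}\le1-\tau^2/2$ implies

$$E_H\sum_n\tau_n^2R_n^{-1/2}\le2R_0^{-1/2}.\tag{4}$$

Stop when $R_n<r$ or $C_H\le\varepsilon$. Before stopping, $R_n<\bar c/\varepsilon$ by Lemma 3. By (4), the expected number of dates before stopping with $\tau_n>\tau_0$ is at most some $N_0$, independent of $\delta$ and the equilibrium. At all other dates before stopping, the expected flow loss is at most $\bar c\varepsilon$, by Step 1. Thus

$$C_H(\emptyset)\le(1-\delta)\bar cN_0+\bar c\varepsilon+\varepsilon+\bar cr/R_0.$$

Let $\delta\to1$, and then $\varepsilon,r\to0$. State $L$ is symmetric.

**Step 3 (Correct Herds).** Fix $\delta$, and let $\underline c=\min_{a\ne A}c_H(a)>0$. In state $H$, almost surely $R_n\to R_\infty\in(0,\infty]$. Where $R_\infty<\infty$, (4) gives $\tau_n\to0$. Since $C_H\ge(1-\delta)\underline c\,(1-\psi_H(A))$, Step 1 then forces $\psi_H(A)\to1$. Its mirror image forces $\psi_L(1)\to1$. These limits contradict $\tau_n\to0$, so $R_n\to\infty$.

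Finally, a used action $a\ne A$ is optimal at the odds $R(ha)\le R(hA)$. By Lemma 3, $(1-\delta)\underline c\,R(ha)\le\bar c$. So such actions occur only finitely often. □

### 4.3 Bounded Beliefs: Proof of Proposition 3-(*c*)

Fix a natural renegotiation-proof equilibrium, and define

$$\varphi(\rho)=\inf_h\langle C(h),\rho\rangle.$$

This function is concave, with slopes in $[0,\bar c]$. By Lemma 3, it takes values in $[0,\bar c]$. Renegotiation-proofness says that the line $\langle C(h),\cdot\rangle$ is tangent to $\varphi$ at $R(h)$.

Curvature of $\varphi$ makes information valuable. If there were much of it, someone would reveal more of his signal. The next lemma, proved in §A.4, makes this precise. Let $D(\rho)=\varphi'_-(\rho)-\varphi'_+(2\rho)$.

**Lemma 4 (Curvature Bound)** *Assume bounded beliefs. There is a constant $k$, depending only on payoffs and signals, such that every natural renegotiation-proof equilibrium has $D(\rho)\le k(1-\delta)(1+1/\rho)$ for all $\rho>0$.*

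Since $\varphi'_+(\rho)\le\bar c/\rho$, for every integer $j\ge1$,

$$C_H(\emptyset)\le\varphi'_-(R_0)\le\frac{\bar c}{2^jR_0}+\sum_{i<j}D(2^iR_0)\le\frac{\bar c}{2^jR_0}+k(1-\delta)\Big(j+\frac2{R_0}\Big).$$

Take $j=\lceil\log_2\frac1{1-\delta}\rceil$. With its mirror image for $C_L(\emptyset)$, this gives the upper bound. The lower bound is in §A.5. □

## 5 CONCLUSION

Caring for posterity does not by itself correct the herding externality. Among patient altruists, the only restriction on outcomes is that they be envy-free. What brings them near the planner's welfare is a convention under which actions keep their plain meaning, together, when beliefs are bounded, with renegotiation-proofness.

Our results have limits. The characterization is for two states, and does not cover signals that are unbounded on one side only. The equilibria of section 3 depend on history and exploit indifference. We have not shown whether Proposition 3-(*c*) holds without renegotiation-proofness.

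We close with related work. Drakopoulos, Ozdaglar, and Tsitsiklis (2013) show that altruists with bounded beliefs, a fixed discount factor, and finitely many observed predecessors never learn completely. Ali and Kartik (2012) construct a herding equilibrium with interdependent payoffs. March and Ziegelmeyer (2020) find altruistic observational learning in the laboratory. Brandl, Huang, and Jain (2026) study a planner who uses disclosure and transfers with selfish individuals. None of these characterizes the set of team equilibrium outcomes.

Anderlini, Gerardi, and Lagunoff (2008) prove a folk theorem for dynasties that rests on private messages about an unobserved history. Here the history is public. State-contingent continuation payoffs also drive the folk theorem of Fudenberg and Yamamoto (2010), for long-lived players. Finally, Peres, Rácz, Sly, and Stuhl (2020) show that the best rules with binary signals err with probability of order $1/n$. This is the undiscounted counterpart of the planner's rate. What Proposition 3-(*c*) adds is that a whole class of equilibria attains it.

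## A APPENDIX: OMITTED PROOFS

### A.1 Constants and the Surplus Game

The vectors $\zeta\in Z$ with $u_L(\zeta)u_H(\zeta)<0$ form an open symmetric set, which contains $\mathbf 1_A-\mathbf 1_1$. So it contains a finite set $\mathcal Z$ consisting of a basis of $Z$ and its negatives. Let $y(\zeta)=-u_L(\zeta)/u_H(\zeta)>0$, the odds at which $\zeta$ breaks even.

With unbounded beliefs, let $I=(0,\infty)$ and $J=1$. With bounded beliefs, let $I=(1/M,M)$ contain $\mathcal R$ and the intervals $[y(\zeta)\lambda_-/\lambda_+,\,y(\zeta)\lambda_+/\lambda_-]$ for $\zeta\in\mathcal Z$. Then choose an integer $J$ with

$$M^{2/J}<\min(\lambda_+,1/\lambda_-)^{1/2}.\tag{5}$$

Scale up $\mathcal Z$ so that for every unit $\nu\in Z$, some $\zeta\in\mathcal Z$ has $\nu\cdot\zeta\le-(4J+4)$. This does not change $y(\zeta)$.

If $a^*$ maximizes $\nu_a$, then $\nu\cdot(\gamma-\mathbf 1_{a^*})\le-c_1$, for a constant $c_1>0$ that is uniform over $\gamma\in\Gamma$ and unit $\nu\in Z$. Choose an integer $K$ with $c_1K\ge4J+4$.

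**Claim 1 (Surplus Game)** *From each $R\in I$ there is a talk game of length at most $J$ and value $e$. Its terminal odds lie in $I$, and its prizes are $u(b)$ with $b\in Z$ and $|b|\le\beta(R)$. The function $\beta$ is bounded on compact subsets of $I$, and is constant if payoffs are not collinear.*

*Proof:* If payoffs are not collinear, then $e\in u(Z)$, and the game with no moves suffices. Otherwise $u(Z)$ is spanned by $d=(-y,1)$, where $y$ is the common value of $y(\zeta)$.

Any $v\in\mathbb R^2$ is a multiple of $d$ plus $(\langle v,y\rangle/y)e$. So it is enough to find a game with prizes in $u(Z)$ whose value obeys $\langle v,y\rangle>0$. We then shift and rescale it. For $\beta$ to be locally bounded, we need the prizes to be locally bounded, and $\langle v,y\rangle$ locally bounded away from zero.

In the *basic game*, one mover chooses between prizes $d$ and $0$. He uses the upper test with threshold $y/R$, splitting ties evenly. Then $\langle v,y\rangle=y(p_H-p_L)$. By T2, this settles the unbounded case.

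For bounded beliefs, fix a compact interval $I'\subset I$ containing $[y\lambda_-/\lambda_+,y\lambda_+/\lambda_-]$. By T1, choose an upper test and a lower test so improbable that:

- their thresholds obey $\theta_+\ge\sqrt{\lambda_+}$ and $\theta_-\le\sqrt{\lambda_-}$;
- a yes has likelihood ratio in $[\theta_-/\theta_+,\theta_+/\theta_-]$;
- a no leaves any odds in $I'$ inside $I$.

We define the game for $R\in I'$ recursively.

If $y/R\in[\theta_-,\theta_+]$, use the basic game. Its terminal odds lie in $I'$, and by T2, $p_H-p_L$ is bounded away from zero.

If $R<y/\theta_+$, the mover runs the fixed upper test. A no earns $0$, and a yes earns

$$(-R\theta_+,1)=\frac{R\theta_+}{y}\,d+\Big(1-\frac{R\theta_+}{y}\Big)e.$$

The test is optimal, and $\langle v,y\rangle=yp_H-R\theta_+p_L\ge y(p_H-p_L)$. Deliver the positive multiple of $e$ by the surplus game from the new odds. These lie in $[R\sqrt{\lambda_+},\,y/\theta_-]$. So by (5), the recursion reaches the basic game within $J-1$ steps.

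If $R>y/\theta_-$, argue likewise with the lower test and the prize

$$(R\theta_-,-1)=-\frac{R\theta_-}{y}\,d+\Big(\frac{R\theta_-}{y}-1\Big)e.$$

The recursion has bounded depth, so prizes are bounded on $I'$. Finally, exhaust $I$ by an increasing sequence of such intervals, and use for each $R$ the first one containing it. □

### A.2 Rounds: Proof of Lemma 1

Put $\bar s(R)=\eta/(1+\beta(R))$, $N=2J+2K$, and $B=1+2N+\max_{\mathcal Z}|\zeta|$. Given $\nu$, choose $a^*$ and $\zeta$ as in §A.1. In Stages 1 and 2 below, no means taking $a^*$, and yes is a *deviation*. We describe the stages backwards, with parameters to be fixed afterwards.

**Stage 2 (The Bet).** Up to $K$ movers run the same test $(p_L,p_H)$, with threshold $\theta$. It is an upper test if $u_H(\zeta)>0$, and a lower test otherwise. The first yes ends the game with prize $u(\zeta)$. If all say no, the prize is $0$. Let $q=(1-p_H)/(1-p_L)$, and start from odds

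$$R^*=\frac{y(\zeta)}{\theta q^{K-1}}.$$

The $k$th mover matters only if all later movers would say no. At his odds $R^*q^{k-1}\lambda$, his gain from yes is thus proportional to

$$\langle u(\zeta),R^*q^{K-1}\lambda\rangle=u_H(\zeta)\,y(\zeta)\,(\lambda/\theta-1).$$

So the test is optimal for every mover. This is the pivotal logic of sequential unanimity voting in Dekel and Piccione (2000).

With $P_\omega=1-(1-p_\omega)^K$, the value is $P_Lu(\zeta)+\sigma e$, where $\sigma=(P_H-P_L)u_H(\zeta)>0$. Add $-P_Lu(\zeta)+(s_1-\sigma)e$ to every prize, for some $s_1\in(\sigma,s)$. The value becomes $s_1e$.

**Stage 1 (Steering).** Movers continue until there have been $K$ choices of $a^*$ or $J$ deviations. In the first case, the prize is $s_1e$. In the second, Stage 2 begins. Every continuation has value $s_1e$, so every rule is optimal.

At odds $\rho$ after $j<J$ deviations, use a test with likelihood ratio $(R^*/\rho)^{1/(J-j)}$ and very small probabilities. The $J$th deviation then lands exactly on $R^*$.

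As these probabilities vanish, choices of $a^*$ move the odds negligibly. The required ratios then tend to $(R^*/R_1)^{1/J}$, where $R_1$ is the odds at the start of the stage. This lies in $(\lambda_-,\lambda_+)$ whenever $R_1,R^*\in I$. So the tests exist by T3.

**Stage 0 (Surplus).** Play the game of Claim 1 from $R$, with prizes multiplied by $s-s_1$. Each prize is $u(b_0)$ with $|b_0|\le s\beta(R)\le\eta$. At that leaf, go on to Stages 1 and 2, with $u(b_0)$ added to all their prizes. The whole game has value $se$ and length at most $N$.

**Choice of Parameters.** Stage 0 has finitely many terminal odds, which do not depend on $s_1$. Take a compact interval $I_0\subset I$ with these in its interior. With bounded beliefs, also include $y(\zeta)/\lambda_+$ and $y(\zeta)/\lambda_-$ in its interior. Let $s_0=\frac12\inf_{I_0}\bar s>0$. We make three choices in order.

1. Make the Stage 2 test so improbable that $\sigma<\min(s,s_0)$ and $P_L|\zeta|\le1/2$. With bounded beliefs, T1 shows that $R^*$ tends to $y(\zeta)/\lambda_\pm$, and that the terminal odds tend to this limit or to $y(\zeta)$. So we can also ensure that $R^*$ is interior to $I_0$, and that the terminal odds lie in $I$.
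2. Take $s_1>\sigma$ so near $\sigma$ that $s_1<\min(s,s_0)$, and $s_1-\sigma\le\bar s(R')/2$ at each of the finitely many terminal odds $R'$ of Stage 2.
3. Make the Stage 1 tests so improbable that they are feasible, that any deviation in Stage 1 has chance below $\varepsilon$ in each state, and that all leaves of Stage 1 have odds in $I_0$. The last is possible because those odds approach points between $R_1$ and $R^*$, or $R_1$ itself when $J=1$.

This gives (*i*) and (*iii*).

For (*ii*), each action adds a vector of norm at most 2 to $g$, and so $|g|\le B$. The small bonuses $b_0$ and $-P_L\zeta$ have total norm at most 1. On any path, at most $2J+1$ actions are in Stage 0 or are deviations. Together these terms add at most $4J+3$ to $\nu\cdot g$.

All other terms lower $\nu\cdot g$. Every path either has $K$ choices of $a^*$ after Stage 0, or triggers $\zeta$. Either event lowers it by at least $4J+4$. Hence $\nu\cdot g\le-1$. □

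### A.3 Existence: Proof of Proposition 3-(*a*)

Call a rule *orderly* if it chooses $A$ by an upper test and 1 by a lower test. The action probabilities of all rules form a compact set. By the Neyman-Pearson lemma, orderly rules give a closed subset. So a planner confined to orderly rules has a stationary optimal policy, which assigns a rule to each odds $R$.

Let $V^R$ be the value of this policy from $R$. It maximizes $\langle V,R\rangle$ over the values of all orderly profiles. Comparing two odds shows that $V_H^R$ is nondecreasing in $R$, and $V_L^R$ is nonincreasing.

Follow this policy at every history. An unused action other than 1 or $A$ leaves the odds unchanged. With bounded beliefs, apply N-2 to an unused $A$ or 1. With unbounded beliefs, provisionally give an unused $A$ odds above all other successors, and an unused 1 odds below them.

Then $R(h1)\le R(ha)\le R(hA)$ for all $a$. So N-1 holds, and all best replies are orderly. If the prescribed rule were not a best reply, switching to one and keeping all continuation strategies would give a strictly better orderly profile. This is impossible.

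With unbounded beliefs, best replies use both 1 and $A$, so the provisional odds are never needed. Finally, each continuation is orderly, and is optimal among orderly profiles at its own odds. This gives renegotiation-proofness. □

### A.4 Curvature: Proof of Lemma 4

Suppose not. Then there is a sequence of natural renegotiation-proof equilibria, indexed by $i$, for which

$$D_i^*=\sup_\rho\frac{D_i(\rho)}{1+1/\rho}\qquad\text{obeys}\qquad\frac{D_i^*}{1-\delta_i}\to\infty.$$

We pass to subsequences freely.

**Rescaling.** Choose $\rho_i$ with $D_i(\rho_i)\ge D_i^*(1+1/\rho_i)/2$. Measure odds in units of $\rho_i$. From $\varphi_i$, and from every line $\langle C(h),\cdot\rangle$ or $\langle z(a|h),\cdot\rangle$, subtract a fixed tangent to $\varphi_i$ at $\rho_i$. Then divide by $\rho_iD_i(\rho_i)$.

The slope of the rescaled $\varphi_i$ drops by at most $2\max(1,1/x)$ on $[x,2x]$, and by exactly 1 on $[1,2]$. So these functions converge locally uniformly to a concave $F$ on $(0,\infty)$, with $F'_-(1)-F'_+(2)\ge1$.

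The rescaled lines of $z(a|h)$ and $C(ha)$ differ at $x$ by at most $2\bar c(1-\delta_i)\max(1,x)/D_i^*$, which vanishes. So flow payoffs disappear in the limit.

**Claim 2 (One Step)** *Let histories $h_i$ have rescaled odds tending to $x\in(0,\infty)$. Along a subsequence, their lines converge to a tangent $\ell$ to $F$ at $x$. The odds and lines of $h_ia$ converge to a point $x_a$ and a tangent $\ell_a$ there. The action chances converge to some $\psi_\omega(a)$. Moreover:*

(*a*) *If $\psi_H(A)=1$, then $x_A=x$ and $\ell_A=\ell$.*

(*b*) *If $\psi_H(A)<1$, then $F=\ell$ on a right neighbourhood of $x$. Also, for some action $a$, every point of $[x,x_A]$ other than $x$, $x_a$, $x_A$ is interior to an affine piece of $F$.*

*The mirror statements hold for action 1, to the left of $x$.*

*Proof:* Convergence follows from bounded beliefs and locally bounded slopes. Take also a weak\* limit of the rules. Under it, almost every type $\lambda$ chooses actions that minimize $\ell_a(x\lambda)$. Call $a$ *used* if $\psi_L(a)>0$. Passing to the limit in (1),

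$$\operatorname{slope}\ell=\sum_a\psi_H(a)\operatorname{slope}\ell_a,\qquad F(x)=\sum_a\psi_L(a)F(x_a),\qquad x=\sum_a\psi_L(a)x_a.$$

Part (*a*) follows at once. Since $F\le\ell$, these equalities also show that

$$F=\ell\ \text{ between }x\text{ and }x_a,\ \text{ for every used }a.\tag{6}$$

If $0<\psi_H(A)<1$, then $x_A>x$ by T2, and (6) proves (*b*).

Now let $\psi_H(A)=0$. Then $x_A=\lambda_+x$, by T1 and N-2. Some used action $a$ is optimal for types equal or arbitrarily close to $\lambda_+$. Hence $\ell_a(x_A)\le\ell_A(x_A)=F(x_A)$, and so $F=\ell_a$ on $[x_a,x_A]$. With (6), this proves the second assertion of (*b*).

The first assertion follows from (6) if some used action $b$ has $x_b>x$. Otherwise, every used $b$ has $x_b=x$. The limit rule is then uninformative, and all used lines meet at $x$. Types above 1 choose the flattest of these lines, and types below 1 the steepest. If these differed, the rule would be informative by T2. So all used lines equal $\ell$, and $F=\ell$ on $[x,x_A]$. The mirror statements have the same proof. □

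**Steep and Flat Histories.** The affine pieces of $F$ have only countably many slopes. Choose $t\in(F'_+(2),F'_-(1))$ that is none of these. Then $t$ is a supergradient of $F$ at a unique point $x^*$, and $x^*$ is not interior to any affine piece.

Call a history *steep* if its rescaled line has slope above $t$, and *flat* otherwise. By tangency, a sequence of steep histories has limiting odds at most $x^*$. A sequence of flat ones has limiting odds at least $x^*$. As $\varphi_i$ is the lower envelope of the lines, for large $i$ there are histories with slope above $t$, and histories with slope below $t$.

Let $t_i$ be the value of $C_H$ that corresponds to rescaled slope $t$. Then $t_i>0$. So by Lemma 3-(*b*), every all-$A$ path eventually becomes flat.

Likewise, every all-1 path eventually becomes steep. For let $h^\circ$ be steep. Tangency at $R(h^\circ)$ shows that every flat $h$ has $C_L(h)\ge R(h^\circ)(C_H(h^\circ)-t_i)>0$. But $C_L\to0$ along an all-1 path.

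**The Contradiction.** Follow the all-$A$ path from a steep history, until reaching a steep $h_i$ for which $h_iA$ is flat. Apply Claim 2. Then $x\le x^*\le x_A\le\lambda_+x$, and so $x^*$ is one of $x$, $x_a$, $x_A$. Thus there is a sequence of histories whose odds tend to $x^*$.

Suppose these histories are steep. Follow the all-$A$ path from each, again to a steep $h_i$ with $h_iA$ flat. Odds do not fall along the way, so now $x=x^*$. Also,

$$\operatorname{slope}\ell\ge t\ge\operatorname{slope}\ell_A.$$

If $\psi_H(A)<1$, then by Claim 2-(*b*), $F$ has slope at least $t$ just right of $x^*$. This is impossible.

If $\psi_H(A)=1$, then $\ell$ has slope $t$, by Claim 2-(*a*). But action 1 then has limiting chance zero. So by the mirror of Claim 2-(*b*), $F=\ell$ just left of $x^*$. This contradicts the choice of $t$.

If the histories are flat, follow the all-1 path instead, and use the mirror argument. □

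### A.5 The Planner's Loss: Lower Bound in Proposition 3-(*c*)

This is a change of measure argument in the style of Lai and Robbins (1985). Fix any strategy profile, and let $n=\lfloor1/(1-\delta)\rfloor$. Let $W$ be the sum, over the two states, of the expected number of wrong actions among the first $n$. Since $\delta^{n-1}\ge\exp(-1)$, the loss is at least a constant times $(1-\delta)W$.

At any history, bounded beliefs give

$$\sum_a\psi_H(a)\log\frac{\psi_H(a)}{\psi_L(a)}\le(1-\psi_H(A))\log\lambda_++\lambda_+(1-\psi_L(A))\le k_0(1-\psi_H(A)),$$

where $k_0=\log\lambda_++\lambda_+/\lambda_-$. So the relative entropy of the first $n$ actions, in state $H$ against state $L$, is at most $k_0W$.

The inequality of Bretagnolle and Huber (1979) states that $P(G)+Q(G^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$ for every event $G$. Let $G$ be the event that at most half of the first $n$ actions equal $A$. By Markov's inequality,

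$$2W/n\ge\tfrac12\exp(-k_0W).$$

So $W$ is at least a constant times $\log n$, for large $n$. □
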